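# A Constant-Factor Result for Undirected Network Design with Cost Elasticities Bounded Away from 0 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketabi and Salzborn gave conditions under which eliminating the capacities from a network design problem leaves a concave routing problem. We ask whether the problems obtained in this way are as hard to approximate as general concave ones. For undirected networks with all paths allowed, we give a randomized polynomial time algorithm with factor $O(1/\alpha+1/(1-\beta)^2)$ whenever the cost is a sum of link costs with elasticities in $[\alpha,\beta]\subset(0,1)$. The commodities are arbitrary and every link may have its own cost function. The best previous factor known to us for this class is logarithmic in the number of commodities. It follows that a design cost $\sum\gamma_ec_e^\nu$ can be minimized within a constant factor under Kleinrock's delay constraint, for each fixed $0<\nu<1$. For $\nu=1$ we show that every constant factor is NP-hard, and obtain the factor $O(\log^2(2+q))$, where $q$ is the delay limit.

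**Key words:** Multicommodity network, concave costs, nonuniform buy-at-bulk, capacity and flow assignment, approximation algorithms.

## 1. The Network Design Problem

Let $\Psi=(N,L)$ be a connected undirected graph with $K$ commodities. Commodity $k$ offers traffic $t_k>0$ between distinct nodes $u_k$ and $v_k$, and may use any path between them. A routing divides the traffic over these paths. The *load* $f_e$ is the total traffic through link $e$, and $\Omega$ is the set of all load vectors. The links receive capacities $c_e$, at a design cost $X(c)$ and a performance cost $G(f,c)$. Unused links receive no capacity and cost nothing. For given $\lambda>0$ or $q>0$, the problem is either

$$\min\ \lambda G(f,c)+X(c)\quad\text{such that } f\in\Omega, \tag{1}$$

or

$$\min\ X(c)\quad\text{such that } f\in\Omega,\ G(f,c)\le q. \tag{2}$$

Optimizing $c$ for each $f$ leaves a routing problem $\min_{f\in\Omega}H(f)$. The Concavity Theorem of Ketabi and Salzborn [16] says, in essence, that $H$ is concave when $X$ is concave and $G$ depends only on the ratios $f_e/c_e$. They conclude that a single path per commodity suffices, but that one will probably have to rely on heuristics to find the paths.

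For arbitrary concave link costs there is a real obstacle. The routing problem is then called buy-at-bulk network design, and Andrews [1] proved that it has no constant approximation factor, under a standard complexity assumption. In the *uniform* case, where all link costs are multiples of one function, tree embeddings give the factor $O(\log|N|)$ [3, 9], and a constant is known for a single sink [15]. For the *nonuniform* case Chekuri et al. [7] obtained $O(\log^4K)$. Gholami and Hajiaghayi [13] have recently improved this to $O(\log K)$.

However, the functions produced by the Concavity Theorem are not arbitrary, and we ask whether the obstacle applies to them. The answer depends on the following property. A function $h$ with $h(0)=0$ and $h(x)>0$ for $x>0$ has *type* $[\alpha,\beta]$, where $0\le\alpha\le\beta\le1$, if

$$s^\alpha h(x)\le h(sx)\le s^\beta h(x)\qquad\text{for all } x>0,\ s\ge1. \tag{3}$$

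For differentiable $h$ this says that the elasticity $xh'(x)/h(x)$ lies in $[\alpha,\beta]$. We show that the nonuniform multicommodity problem has a constant factor when $\alpha>0$ and $\beta<1$, and that neither condition can be dropped under standard complexity assumptions.

An algorithm will be said to have *factor* $\rho$ if it runs in polynomial time, returns a solution with one path per commodity, and with probability at least $1/2$ pays at most $\rho$ times the optimum over all routings. Repetition increases this probability. All constants hidden in $O(\cdot)$ are absolute.

## 2. Store-and-forward communication networks

In this model

$$G(f,c)=\sum_eG_e(f_e/c_e),\qquad X(c)=\sum_eX_e(c_e), \tag{4}$$

where each $G_e:[0,\infty)\to[0,\infty]$ is convex, finite near $0$ and not identically zero, with $G_e(0)=0$. The classical case [12] is

$$G_e(y)=\frac{y}{1-y}\quad(\infty\text{ for }y\ge1),\qquad X_e(c)=\gamma_ec^\nu, \tag{5}$$

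with $\gamma_e>0$ and $0<\nu\le1$. Here $G$ is the mean number of packets in the network. We call (2) with these data *Kleinrock's problem*. For $\nu=1$ the optimal capacities are explicit and give [16, equation (33)]

$$H(f)=\sum_e\gamma_ef_e+\frac1q\Big(\sum_e\sqrt{\gamma_ef_e}\Big)^2. \tag{6}$$

For problem (1) we have $H(f)=\sum_eH_e(f_e)$, where

$$H_e(x)=\inf_{c>0}\,[\lambda G_e(x/c)+X_e(c)]. \tag{7}$$

The proof in [16] scales the load and the capacity by the same factor. Scaling them by different factors gives further information.

LEMMA 1. *If $X_e$ has type $[\mu,\nu]$, then $H_e$ has type $[\mu/(1+\mu),\nu]$.*

*Proof.* Positivity holds because $G_e(y)\to\infty$ as $y\to\infty$. Replacing $(x,c)$ by $(sx,sc)$ preserves the first term of (7) and multiplies the second by at most $s^\nu$. Convexity gives $G_e(y/s)\le G_e(y)/s$ for $s\ge1$. Hence replacing $(x,c)$ by $(x/s,\ s^{-1/(1+\mu)}c)$ multiplies each term by at most $s^{-\mu/(1+\mu)}$. ∎

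The resulting problem is nonuniform even for (5). The elasticity of $H_e$ moves from $\nu/(1+\nu)$ at small loads to $\nu$ at large loads, and the load at which this happens depends on $\gamma_e$.

## 3. The Approximation Result

We first treat the routing problem on its own, and return to the capacities in Section 3.5.

### 3.1. ASSUMPTIONS

1. The network is undirected, all paths are allowed, and the $t_k$ are rational. There is no restriction on their relative sizes.
2. The cost is $H(f)=\sum_eH_e(f_e)$, and every $H_e$ has type $[\alpha,\beta]$ for given $0<\alpha\le\beta<1$. Concavity is not required. By (3), $H_e$ is nondecreasing and $H_e(x)/x$ is nonincreasing. Thus $H_e$ is subadditive, and

$$H_e(x)\le H_e(m)(1+x/m)\qquad\text{for all } x\ge0,\ m>0. \tag{8}$$

3. For rational $x>0$, a rational number between $H_e(x)$ and $4H_e(x)$ can be computed in polynomial time.

We write $\kappa=\lceil1/(1-\beta)\rceil$.

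### 3.2. THE APPROXIMATION THEOREM

THEOREM 1. *Under assumptions 1–3, the routing problem has an algorithm with factor*

$$O\Big(\frac1\alpha+\frac1{(1-\beta)^2}\Big).$$

The algorithm solves one rent-or-buy problem for each order of magnitude of the load. From consecutive solutions it cuts every commodity into requests, each belonging to one order of magnitude. These groups of requests are then routed separately.

Goel and Estrin [14] used such a family of rent-or-buy problems for the uniform single sink case. Comparing consecutive solutions is suggested by the fundamental lemma of real interpolation [5]. Lemma 3 is a form of the potential argument for light spanners [6, 17], and Lemma 4 uses the ball growing of [2, 18].

Given positive link lengths $\ell$, let $\ell(E)$ be the total length of $E\subseteq L$ and let $d$ be the shortest path distance. We write $d^E$ for the distance when the links of $E$ are given length zero, and $\operatorname{dist}_E$ for the distance using only links of $E$. Two published results are needed.

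*Rent-or-buy* [11]. Given weights $w_k>0$, a randomized polynomial time algorithm finds a set $E$ for which the expectation of $\ell(E)+\sum_kw_kd^E(u_k,v_k)$ is at most 5 times the minimum over all $E$.

*Prize-collecting clustering* [4, Section 3, Lemmas 7 and 8 of the arXiv version]. Given a graph with edge lengths and vertex potentials $\phi_v\ge0$, one can find in polynomial time a forest $Z$ of length at most $2\sum_v\phi_v$, and numbers $y_{Q,v}\ge0$ for vertex sets $Q$ and $v\in Q$, such that:

- (a) $\sum_Qy_{Q,v}=\phi_v$ for every $v$;
- (b) for every edge, the sum of the $y_{Q,v}$ with $Q$ containing exactly one of its ends is at most its length;
- (c) $v$ and $v'$ are connected in $Z$ whenever $y_{Q,v}>0$ and $y_{Q',v'}>0$ for sets $Q,Q'$ that both contain $v$ and $v'$.

### 3.3. THREE LEMMAS

A shortest path for $d^E$ may visit many components of $E$. After a modest enlargement of $E$, one component is enough.

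LEMMA 2. *Given $E\subseteq L$, one can find in polynomial time a set $E'$ with $\ell(E')\le3\ell(E)$ and, for any nodes $u,v$, nodes $a,b$ that are equal or connected in $E'$ and satisfy*

$$d(u,a)+d(b,v)\le2d^E(u,v).$$

*Proof.* Contract each component of $(N,E)$ to a vertex whose potential is the length of that component. Apply prize-collecting clustering and put $E'=E\cup Z$.

Let $P$ be a shortest path between the images of $u$ and $v$ in the contracted graph, so that $\ell(P)=d^E(u,v)$. Call a vertex $x$ of $P$ *spent* if no set $Q$ with $y_{Q,x}>0$ contains all of $P$. The path then crosses the boundary of each such set. By (a) and (b), the spent vertices have total potential at most $\ell(P)$. By (c), all other vertices of $P$ are connected in $Z$.

If some vertex is not spent, let $a$ be the node at which $P$ enters the first such component and $b$ the node at which it leaves the last. Here $P$ is regarded as starting at $u$ and ending at $v$. A spent component can be crossed at a cost no greater than its potential, so $d(u,a)+d(b,v)\le2\ell(P)$. If all vertices are spent, then $d(u,v)\le2\ell(P)$ for the same reason, and we take $a=b=u$. ∎

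For integers $j$ put $r_j=8^j$. A pair of distinct nodes $a,b$ has *scale* $j$ if $r_{j-1}<d(a,b)\le r_j$.

LEMMA 3. *Let $U\subseteq L$ have length $W$, and let a list of pairs of distinct nodes be given, each pair connected in $U$. One can find in polynomial time a set $S\subseteq L$ and node sets $A_j$ with*

$$\ell(S)\le13W,\qquad\sum_jr_j|A_j|\le24W,$$

*such that every listed pair $a,b$ of scale $j$ satisfies*

$$\operatorname{dist}_S(a,b)\le28r_j\quad\text{or}\quad\max\{\operatorname{dist}_S(a,A_j),\operatorname{dist}_S(b,A_j)\}\le28r_j. \tag{9}$$

*Proof.* We may treat the components of $U$ separately and take unions, so let $U$ be connected. Start with $S=U$ and all $A_j$ empty. Examine the pairs in order of nondecreasing scale. If a pair violates (9), *accept* it: add both its nodes to $A_j$ and a shortest path between them to $S$. Distances in $S$ only decrease, so (9) holds for all pairs at the end. If $n_j$ pairs of scale $j$ are accepted, it remains to show that

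$$\sum_jn_jr_j\le12W. \tag{10}$$

Regard the links as intervals. For the analysis only, we maintain a finite tree $T$ made of intervals and a map $\varphi:T\to S$ that does not increase distances. A point $x$ is *$\rho$-close* to a node $v$ if $\operatorname{dist}_S(v,\varphi(x))\le\rho$. Initially $T$ is a spanning tree of $U$ and $\varphi$ is the inclusion.

There is a stage for each integer $j$ from the smallest scale to the largest. We maintain that, at the start of stage $j$, every node of $U$ has an $r_j$-close point in $T$. Write $r=r_j$.

*Trimming.* Root $T$ at any point. Keep the root and the points that have a descendant at distance at least $r$, and call this subtree $T'$. Every point of $T$ is within $r$ of $T'$. So for each node $v$ of $U$ we can fix a $2r$-close point $v'\in T'$.

If $T'$ has $p$ leaves other than the root, trimming has removed length at least $pr$. Mark the root, the leaves and the branch points of $T'$. These are at most $2p+1$ *initial marks*. Replace $T$ by $T'$.

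During the stage we will delete open arcs of $T'$ of length $12r$ and attach new intervals. The ends of the deleted arcs and the points of attachment receive *new marks*. All marks will lie in $T'$, no mark will be deleted during the stage, and every new mark will be $14r$-close to a node of $A_j$.

*An accepted pair.* Just before $a,b$ is accepted we have $\operatorname{dist}_S(a,b)>28r$ and, say, $\operatorname{dist}_S(a,A_j)>28r$. Thus no new mark is $14r$-close to $a$. If an initial mark is $14r$-close to $a$, charge the pair to that mark. Since $a$ now enters $A_j$, no mark is charged twice.

Otherwise the closed ball of radius $12r$ about $a'$ in $T'$ contains no mark. It is therefore an arc of length $24r$ with midpoint $a'$. It cannot meet a deleted arc, because it contains neither end of that arc and is too long to lie inside it. Nothing has been attached to it. Hence it is also an arc without branch points in the current tree $T$.

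Let $b''=b'$ if $b'$ has not been deleted. Otherwise let $b''$ be a nearest end of the deleted arc containing $b'$. Then $b''$ is $8r$-close to $b$, and so the distance from $a'$ to $b''$ in $T$ exceeds $28r-2r-8r=18r$.

Delete the interior of the initial segment of length $12r$ of the path from $a'$ to $b''$. This splits $T$ into two trees. Rejoin them by an interval of length $11r$ from $a'$ to $b''$. Map this interval along a walk from $\varphi(a')$ through $a$ and $b$ to $\varphi(b'')$. In the enlarged $S$ there is such a walk of length at most $2r+r+8r$.

Mark $b''$ and both ends of the deleted arc. These marks have the required properties, and the length of $T$ has fallen by $r$.

*Counting.* At the end of the stage each point $v'$ either survives or is within $6r$ in $T'$ of a surviving mark. Every node of $U$ thus has an $8r$-close point, as the next stage requires.

If the length of $T$ fell by $\delta_j$ in stage $j$, the count above gives $n_jr_j\le2\delta_j+r_j$. Now $\sum\delta_j\le W$. Also the largest $r_j$ is below $8W$, so $\sum r_j<10W$. This proves (10). ∎

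A *request* $(a,b,w)$ asks for traffic $w$ to be sent along a walk from $a$ to $b$. Loads of walks are counted with multiplicity.

LEMMA 4. *Let $m>0$ and suppose $\ell(e)\ge H_e(m)$ for all $e$. Let a list of requests be given, each with its ends connected in a set $U$ of length $W$, and put $M=\sum w\,d(a,b)$. The requests can be routed in polynomial time at cost $O(W+\kappa M/m)$.*

*Proof.* Discard requests with $a=b$ and apply Lemma 3. A request satisfying the first alternative in (9) is routed in $S$. For any other request of scale $j$, go in $S$ from $a$ to a nearest node $a^*\in A_j$, and from a nearest node $b^*\in A_j$ to $b$. In either case the length travelled is $O(d(a,b))$. By (8), all this traffic in $S$ costs $O(W+M/m)$.

It remains to join $a^*$ to $b^*$ when they differ. These pairs are the edges of an unweighted graph $\Gamma_j$ on $A_j$. Represent each edge by a shortest path of the network, which has length at most $57r_j$.

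Choose a vertex of $\Gamma_j$ and let $B_p$ be the ball of radius $p$ about it. Take the least $p\ge0$ with $|B_{p+1}|\le2|B_p|$, and a breadth-first tree of $B_{p+1}$ from that vertex. Route every edge that meets $B_p$ along this tree. Delete $B_p$ and repeat in the remaining graph.

Give *rank* $h$ to a tree edge whose deeper end has depth $p+1-h$. The tree has at most $|B_{p+1-h}|\le2^{1-h}|B_p|$ edges of rank $h$. Since the deleted balls are disjoint, there are at most $2^{1-h}|A_j|$ edges of rank $h$ at scale $j$. Each request uses at most two edges of each rank. Hence the load $x^h$ carried by the edges of rank $h$, over all scales, satisfies

$$\ell(\{e\mid x_e^h>0\})=O(2^{-h}W),\qquad\sum_e\ell(e)x_e^h=O(M).$$

With $s=2^{h/2}$, (8) and (3) give

$$H_e(x)\le H_e(sm)\Big(1+\frac{x}{sm}\Big)\le\ell(e)\Big(s+s^{\beta-1}\frac xm\Big).$$

Therefore $H(x^h)=O(2^{-h/2}W+2^{-(1-\beta)h/2}M/m)$. Sum over $h\ge0$ and use subadditivity. ∎

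### 3.4. PROOF OF THE THEOREM

*The rent-or-buy problems.* Put $m_i=2^i\min_kt_k$, and let $I$ be the least index with $m_I>\sum_kt_k$. It is polynomial in the input size. For each *level* $i=0,\dots,I$, compute lengths with

$$H_e(m_i)\le\ell_i(e)\le4H_e(m_i).$$

By taking running maxima we may assume $\ell_i\le\ell_{i+1}$. Let $d_i$ be the corresponding distance, and define

$$R_i(E)=\ell_i(E)+\frac\kappa{m_i}\sum_kt_k\,d_i^E(u_k,v_k).$$

For $i<I$ let $E_i$ be the output of the rent-or-buy algorithm for $R_i$, and put $E_I=\emptyset$. For every commodity, add to $E_0$ a path attaining $d_0^{E_0}(u_k,v_k)$. This does not increase $R_0$, because $\kappa t_k/m_0\ge1$. Now $E_0$ connects the ends of every commodity.

For a function $h$ define

$$\widehat h(x)=\sum_{i:\,m_i\le x}h(m_i)+\kappa\sum_{i:\,m_i>x}\frac{x}{m_i}h(m_i).$$

This operation is linear in $h$. Since $\sum_{j\ge0}2^{-\theta j}\le2/\theta$ for $0<\theta\le1$, a function of type $[\alpha',\beta']\subset(0,1)$ satisfies

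$$\widehat h(x)\le\Big(\frac2{\alpha'}+\frac{2\kappa}{1-\beta'}\Big)h(x). \tag{11}$$

Take any $f^*\in\Omega$ and put $E_i^*=\{e\mid f_e^*\ge m_i\}$. Averaging over the paths of a routing with load $f^*$ gives

$$R_i(E_i^*)\le\sum_{e\in E_i^*}\ell_i(e)+\frac\kappa{m_i}\sum_{e\notin E_i^*}f_e^*\ell_i(e).$$

As $E_I^*=\emptyset=E_I$, it follows that

$$\mathbb E\sum_iR_i(E_i)\le20\sum_e\widehat H_e(f_e^*). \tag{12}$$

We now construct a routing of cost $O(\sum_iR_i(E_i))$.

*Cutting the commodities into requests.* Apply Lemma 2 at each level to obtain $E_i'$. Fix a commodity $k$, and let $a_i,b_i$ be the nodes which the lemma gives for $u_k,v_k$. Since lengths are positive, $a_0=u_k$, $b_0=v_k$ and $a_I=b_I$. For $i<I$ put

$$\sigma_i=d_i(a_i,a_{i+1})+d_i(b_i,b_{i+1}).$$

The triangle inequality and $d_i\le d_{i+1}$ give

$$\sigma_i\le2d_i^{E_i}(u_k,v_k)+2d_{i+1}^{E_{i+1}}(u_k,v_k). \tag{13}$$

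Let $\tau$ be the least $i$ with $d_i(a_i,b_i)\le2\sigma_i$. It exists, since $a_I=b_I$ implies this inequality for $i=I-1$. The commodity will travel through

$$a_0,\ a_1,\ \dots,\ a_\tau,\ b_\tau,\ \dots,\ b_1,\ b_0.$$

For $i<\tau$, assign the requests $(a_i,a_{i+1},t_k)$ and $(b_{i+1},b_i,t_k)$ to level $i$. Assign $(a_\tau,b_\tau,t_k)$ to level $\tau$. At every level $i$, the requests of this commodity have total $d_i$-length at most $2\sigma_i$.

*Connecting the requests of one level.* Fix $i<I$ and measure lengths by $\ell_i$. Call two components of $E_i'\cup E_{i+1}'$ *adjacent* if their distance is at most the length of each of them. Take a spanning forest of this adjacency graph, and add a shortest connecting path for each of its edges. Let $U_i$ consist of $E_i'\cup E_{i+1}'$ and these paths. Rooting the forest and charging each path to the child component, we get

$$W_i:=\ell_i(U_i)\le2\ell_i(E_i'\cup E_{i+1}')\le6\ell_i(E_i)+6\ell_{i+1}(E_{i+1}). \tag{14}$$

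The ends of every request of level $i$ are connected in $U_i$. For $i=\tau$ this is part of Lemma 2. For $i<\tau$ we have $d_i(a_i,b_i)>2\sigma_i$, and hence $d_i(a_{i+1},b_{i+1})>\sigma_i$. So the component containing $a_i,b_i$ and the one containing $a_{i+1},b_{i+1}$ both have length greater than $\sigma_i$. Their distance is at most $\sigma_i$, so they are equal or adjacent.

*The cost.* Apply Lemma 4 to the requests of level $i$, with $m=m_i$ and $U=U_i$. Let $M_i$ be the quantity $M$ of that lemma. By (13) and (14),

$$W_i+\kappa M_i/m_i\le6R_i(E_i)+8R_{i+1}(E_{i+1}).$$

Concatenate the walks of each commodity and remove cycles. By subadditivity and monotonicity, the resulting single path routing has a load $f$ with $H(f)=O(\sum_iR_i(E_i))$. Thus (12) gives

$$\mathbb E\,H(f)=O\Big(\sum_e\widehat H_e(f_e^*)\Big)\qquad\text{for every } f^*\in\Omega. \tag{15}$$

The theorem follows from (11) and Markov's inequality. ∎

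### 3.5. THE RESULT FOR COMMUNICATION NETWORKS

For general data (4) we make the following computational assumptions. The functions $G_e$ and $X_e$ can be evaluated to any fixed relative accuracy in polynomial time. A capacity within a factor 3 of the infimum in (7) can be found in polynomial time. For problem (2), positive lower and upper bounds for the optimum are supplied with the input.

These assumptions hold for (5). The two terms of (7) are monotone in opposite directions, so the capacity that equalizes them is within a factor 2, and it can be approximated by bisection. For the bounds, some link must carry at least $\min_kt_k/|L|$, while capacity $(1+|L|/q)\sum_kt_k$ on every link is feasible.

THEOREM 2. *Let the network satisfy assumption 1.*

(i) *Suppose that every $X_e$ in (4) has type $[\mu,\nu]$ with $0<\mu\le\nu<1$, and that the computational assumptions hold. Then problems (1) and (2) have algorithms whose factor depends only on $\mu$ and $\nu$. In particular, Kleinrock's problem has a constant factor for each fixed $0<\nu<1$.*

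(ii) *For $\nu=1$, Kleinrock's problem has an algorithm with factor $O(\log^2(2+q))$.*

*Proof.* For problem (1), combine Lemma 1 and Theorem 1. For problem (2), let $X^*$ be the optimum. By trying successive powers of two and keeping the best feasible design, we may assume that a number $\Lambda$ with $X^*\le\Lambda\le2X^*$ is known.

(i) With $\lambda=\Lambda/q$, the optimum of (1) is at most $2\Lambda$. So we obtain a design with $\lambda G+X\le\rho\Lambda$, where $\rho\ge1$ depends only on $\mu$ and $\nu$. It has $G\le\rho q$ and $X\le\rho\Lambda$. Multiplying every capacity by $\rho$ gives $G\le q$ and $X\le\rho^{1+\nu}\Lambda$.

(ii) Write $y_e=\gamma_ef_e$ and $\|y\|_p=(\sum_ey_e^p)^{1/p}$, so that (6) equals $\|y\|_1+\|y\|_{1/2}/q$. Put

$$\kappa=1+\lceil\log_2(2+q)\rceil,\qquad\beta=1-\frac1\kappa,\qquad\theta=\frac1{\kappa-1}.$$

Then $\kappa\ge3$, $1/\beta=1+\theta$ and $q^\theta\le2$. For an optimal load, Hölder's inequality gives

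$$\|y^*\|_\beta\le\|y^*\|_1^{1-\theta}\|y^*\|_{1/2}^\theta\le q^\theta\Lambda\le2\Lambda.$$

Run the algorithm of Theorem 1 with the link costs

$$h_e(x)=\Big(\frac{\gamma_ex}\Lambda\Big)^\beta+\kappa\Big(\frac{\gamma_ex}{q\Lambda}\Big)^{1/2},$$

which have type $[1/2,\beta]$. At the optimal load the first terms sum to at most 2 and the second terms to at most $\kappa$. Applying (11) to the two terms separately gives $\sum_e\widehat h_e(f_e^*)=O(\kappa^2)$.

By (15), with probability at least $1/2$ the output has $\sum_eh_e(f_e)\le C\kappa^2$ for an absolute constant $C$. In that case

$$\|y\|_1\le\|y\|_\beta\le(C\kappa^2)^{1+\theta}\Lambda=O(\kappa^2)\Lambda,\qquad\|y\|_{1/2}/q\le(C\kappa)^2\Lambda.$$

Adding these bounds proves (ii). ∎

## 4. Application of the result to transportation networks

In the road model of [16], $G_e$ is the delay per unit of traffic, so that

$$G(f,c)=\sum_ef_eG_e(f_e/c_e),\qquad H_e(x)=\inf_{c>0}\,[\lambda xG_e(x/c)+X_e(c)]. \tag{16}$$

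We keep the conditions on $G_e$ from Section 2. In particular $G_e(0)=0$, so congestion delay is counted but free-flow travel time is not.

THEOREM 3. *Theorem 2(i) remains true, under the same assumptions, when the performance cost and the one-link problem are given by (16).*

*Proof.* Replacing $(x,c)$ by $(x/s,c/s)$ multiplies each term of $H_e$ by at most $s^{-\mu}$. Replacing it by $(sx,\ s^{2/(1+\nu)}c)$ divides $x/c$ by $s^{(1-\nu)/(1+\nu)}$, and so multiplies each term by at most $s^{2\nu/(1+\nu)}$. Hence $H_e$ has type $[\mu,2\nu/(1+\nu)]\subset(0,1)$, and Theorem 1 applies to problem (1). Multiplying all capacities by $\rho$ still divides $G$ by at least $\rho$, so the argument for problem (2) is unchanged. ∎

This includes a delay limit for the whole road network, a constraint which the concavity argument of [16] does not allow in this model.

## 5. The limits of the result

THEOREM 4. *The following hold for networks satisfying assumption 1.*

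(i) *For each fixed $0<\alpha<1$, the routing problem with concave link costs of type $[\alpha,1]$ is NP-hard to approximate within any constant factor.*

(ii) *The same is true of Kleinrock's problem with $\nu=1$, when $q$ is part of the input.*

(iii) *For each fixed $0<\beta\le1$, the routing problem with concave link costs of type $[0,\beta]$ has no deterministic algorithm with a constant factor, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.*

### 5.1. A HARD FAMILY OF NETWORKS

The construction adapts the method of Andrews [1], in which random copies of the labels make unintended paths long. Its links are of two kinds, *access links* and *trunks*, with rational weights $0<w_e\le1$. All $t_k$ equal 1. Put

$$A(f)=\sum_{e\text{ access}}w_ef_e,\qquad B(f)=\sum_{e\text{ trunk}}w_ef_e^\alpha.$$

LEMMA 5. *For fixed $0<\alpha<1$ and $C\ge1$, it is NP-hard to distinguish networks having a single path routing with $A,B\le1$ from networks in which every single path routing has $\max\{A,B\}>C$.*

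*Proof.* We use the hardness of Label Cover [10, 19]. An instance is a $\Delta$-regular bipartite graph with $n$ vertices on each side, a label set $\Sigma$, and a nonempty relation $\Pi_{uv}\subseteq\Sigma^2$ for each edge $uv$. For every $\varepsilon>0$ there are constants $\Delta$ and $|\Sigma|$ for which it is NP-hard to decide whether some labelling satisfies all edges or every labelling satisfies at most a fraction $\varepsilon$. Equal degrees on the two sides are obtained by copying vertices.

Take $C$ to be an integer, and choose

$$g=16C,\qquad h=4g,\qquad\theta^{1-\alpha}=\frac1{32C},\qquad M=16C\theta^{-\alpha},\qquad\varepsilon<\frac1{8M^2}.$$

This fixes $\Delta$ and $\Sigma$. Put $\eta=1/(16|\Sigma|^2)$ and $\omega=2h|\Sigma|^2$.

*Auxiliary lists.* There are constants $Y\ge Z$ and $\Delta$ lists, each of $Y$ tuples in $\{1,\dots,Z\}^\omega$, with two properties.

- (P1) No tuple has a repeated entry, and the incidence graph between all the tuples and $\{1,\dots,Z\}$ has no cycle of length at most $2gh$.
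- (P2) For each list, any two distinct positions and any $Q,Q'\subseteq\{1,\dots,Z\}$, the fraction of tuples whose entries in these positions lie in $Q$ and $Q'$ respectively is at most $|Q||Q'|/Z^2+\eta$.

To see this, draw $cZ$ independent uniform tuples for each list, where $c$ is a large constant. By Hoeffding's inequality, (P2) with $\eta/2$ fails with probability at most $\Delta\omega^24^Ze^{-\eta^2cZ/2}$, which tends to zero as $Z\to\infty$. Count a repeated entry as a cycle of length 2. The expected number of cycles of length $2j$ is at most $(\Delta c\omega^2)^j$, independently of $Z$. So, with positive probability, deleting the same bounded number of tuples from each list gives (P1). For large $Z$ the deletion preserves (P2).

*The network.* For each vertex $v$, label $a$ and $z\in\{1,\dots,Z\}$, create a trunk $e(v,a,z)$ with two new end nodes. Colour the edges of the Label Cover graph properly with $\Delta$ colours, one for each list.

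For each edge $uv$ and each tuple in the list of its colour, create a commodity with two new end nodes. There are $K=n\Delta Y$ commodities. Index the entries of the tuple as $z_{a,b,j}$, with $a,b\in\Sigma$ and $1\le j\le2h$. For each $(a,b)\in\Pi_{uv}$, add private access links that form a *standard path* between the ends of the commodity through the trunks

$$e(u,a,z_{a,b,1}),\ e(v,b,z_{a,b,2}),\ \dots,\ e(u,a,z_{a,b,2h-1}),\ e(v,b,z_{a,b,2h}).$$

We regard these trunks as $h$ consecutive *couples*. The first and last access links are called *outer* and have size 1. The others have size $1/h$, so a standard path has total access size less than 4. The standard paths of a commodity are internally disjoint, and their union is its *gadget*. If the network is disconnected, join its components by bridges, which no commodity can use.

Put $x_0=hK/(nZ)$, which is a constant at least 1. Choose the weights so that

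$$A(f)=\frac1{4K}\sum_{e\text{ access}}\operatorname{size}(e)f_e,\qquad B(f)=\frac1{2nZ}\sum_{e\text{ trunk}}(f_e/x_0)^\alpha.$$

Rounding $x_0^{-\alpha}$ down to a rational within a factor 2 only halves the arbitrary constant $C$, so we ignore this rounding.

If a labelling satisfies all edges, use the standard paths that it selects. Then $A\le1$. At most $2nZ$ trunks carry the total trunk load $2hK=2nZx_0$, so $B\le1$ by Jensen's inequality.

*Short paths.* We claim that a path $P$ for commodity $k$ with access size at most $g$ contains all but at most $g$ trunks of some standard path of $k$.

Let $J$ be the incidence graph between commodities and the trunks of their gadgets. Send each commodity to its tuple and each $e(v,a,z)$ to $z$. This map is injective on the neighbours of every vertex, because the entries of a tuple are distinct and the colouring is proper. By (P1), $J$ has no cycle of length at most $2gh$.

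The path $P$ has at most $gh$ access links. Recording the trunks it touches and the owners of its access links gives a closed walk from $k$ in $J$ with at most $2gh$ steps. The edges of this walk therefore form a tree, which we root at $k$.

Between consecutive access links of $k$, the path follows a subpath whose image avoids $k$. This subpath must start and end at the same trunk. It joins the two different ends of that trunk, since each end meets only one access link of $k$. So $P$ is a standard path with some trunks replaced by detours.

In the image of a detour, take a commodity $k'$ farthest from the root, and let $e'$ be its parent trunk. From a step $e'\to k'$ until the next return to $e'$, the detour stays in the gadget of $k'$. This part of it joins the two ends of $e'$ without using $e'$, and so closes a cycle in that gadget. Every cycle in a gadget contains an outer link. Thus each detour has access size at least 1, and the claim follows.

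*Recovering a labelling.* Suppose a single path routing has $A,B\le C$. Call a trunk *light* if $f_e\le\theta x_0$, and *heavy* otherwise. On a light trunk $f_e/x_0\le\theta^{1-\alpha}(f_e/x_0)^\alpha$. Hence the total load on light trunks is at most

$$\theta^{1-\alpha}x_0\cdot2nZC=hK/16.$$

So at most $K/4$ commodities cross more than $h/4$ light trunks. As $A\le C$, at most $K/4$ have access size above $g$. By the claim, at least $K/2$ commodities have a standard path with at most $h/4+g=h/2$ light trunks. Such a path has at least $h/2$ couples in which both trunks are heavy.

Let $p_{v,a}$ be the fraction of the trunks $e(v,a,z)$ that are heavy. Since $B\le C$, we have $\sum_{v,a}p_{v,a}\le2nC\theta^{-\alpha}$. Discard the at most $n/8$ vertices with $\sum_ap_{v,a}>M$, together with their edges. This discards at most $K/8$ commodities. The gadgets of the remaining commodities thus contain at least $3hK/16$ heavy couples. By (P2), summing over the remaining edges,

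$$\frac{3hK}{16}\le hY\sum_{uv}\sum_{(a,b)\in\Pi_{uv}}p_{u,a}p_{v,b}+\frac{hK}{16}.$$

The double sum is therefore at least $n\Delta/8$. Label the remaining vertices independently, giving $v$ the label $a$ with probability at least $p_{v,a}/M$. The expected fraction of satisfied edges is at least $1/(8M^2)>\varepsilon$. This proves the lemma. ∎

### 5.2. PROOF OF THEOREM 4

All the costs below are concave, so their minima are attained by single path routings.

(i) The cost $A+B$ is a sum of link costs of type $[\alpha,1]$. Its minimum is at most 2 in the first case of Lemma 5 and exceeds $C$ in the second.

(ii) Take the network of Lemma 5 with $\alpha=1/2$, and put $s=K|L|$ and $q=s^2$. Give each access link the coefficient $\gamma_e=w_e$. Replace each trunk $e$ by a chain of $s^3$ links with coefficient $w_e^2/s^4$. Then (6) becomes

$$A(f)+\frac1s\sum_{e\text{ trunk}}w_e^2f_e+\Big(B(f)+\frac1s\sum_{e\text{ access}}\sqrt{w_ef_e}\Big)^2.$$

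Both terms with the factor $1/s$ lie in $[0,1]$. The minimum is thus at most 6 in the first case and exceeds $C$ in the second.

(iii) In the Priority Steiner Tree problem, links have lengths $\ell(e)$ and priorities $p_e$, and $K$ terminals have priorities $p_k$. One seeks a shortest link set joining each terminal to a root through links with $p_e\ge p_k$. Chuzhoy et al. [8] show that it cannot be approximated within $o(\log\log|N|)$ unless the stated inclusion holds.

At the loss of a factor 2, take the lengths to be positive integers. Number the priorities consecutively from 1, and assume that the instance is feasible. Choose an integer $D$ of polynomial bit length with $(D/K)^\beta\ge\ell(L)$. Let terminal $k$ send traffic $D^{p_k}$ to the root, and put

$$H_e(0)=0,\qquad H_e(x)=\ell(e)\Big(1+\Big(\frac{x}{KD^{p_e}}\Big)^\beta\Big)\quad\text{for }x>0.$$

These functions are concave and have type $[0,\beta]$. A single path routing that respects the priorities costs between one and two times the length of the links it uses. One that violates a priority costs at least $\ell(L)$, and in that case we return $L$ itself. So a factor $\rho$ for the routing problem gives a factor $2\rho$ for Priority Steiner Tree. ∎

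## 6. Discussion

The Concavity Theorem treats all exponents $0<\nu\le1$ in Kleinrock's problem alike, but their approximability differs. Every fixed $\nu<1$ allows a constant factor. The linear case does not, although it has the explicit objective function (6). The reason can be seen in Lemma 4. Routing through a few hubs lengthens the paths but also concentrates the traffic. With strict economies of scale the unit costs of the successive extra steps form a convergent geometric series, and with a linear term they need not.

The proof also estimates the optimum. By (11), (12) and the construction that follows them, $\min H$ agrees with $R_I(\emptyset)+\sum_{i<I}\min_ER_i(E)$ up to factors depending only on $\alpha$ and $\beta$. The terms of this sum are independent problems, each with a single length function, even though the link costs may be unrelated to one another.

The constants are large and have not been optimized. We do not claim that the dependence on $\beta$ in Theorem 1, or on $q$ in Theorem 2, is the best possible. Directed networks, prescribed lists of paths and nonseparable design costs are not covered.
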